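# Optimal rates for subadditive extremile estimation in heavy-tailed heteroscedastic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremiles are valued because they are subadditive, and heteroscedastic regression models because they let distant observations inform a conditional tail. This paper determines how far an estimator can keep both advantages. We consider $Y=m(X)+s(\theta_0+\theta^\top X)\varepsilon$ with an affine mean, a known positive $C^2$ link $s$, a well-spread design in $\mathbb R^d$, and unknown noise whose tail quantiles grow with exponent at most $\gamma<1/2$. The target is the conditional extremile at an interior point, at a level $\tau\ge3/4$ with $k=n(1-\tau)$ large. For every such link we find, up to constants, the minimax relative error of estimators that are positively homogeneous and subadditive in the responses. When $d\ge2$, it is $k^{-1/2}$ if $s$ is a concave power of an affine function, $(\log k/k)^{2/5}+k^{-2(1-\gamma)/3}$ for every other concave link, and $k^{-2/(4+d)}$ for every link that is not concave. Thus the log-linear scale model becomes as hard as a fully nonparametric $C^2$ model, although it admits the rate $k^{-1/2}$ without subadditivity. If full coherence is required and $(1-\tau)\log k$ is small, only affine links admit the rate $k^{-1/2}$.

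*Keywords:* Conditional extremiles; Coherent risk estimator; Heavy-tailed distribution; Heteroscedastic regression; Minimax rate

## 1. Introduction

The capital charged for two pooled risks should not exceed the sum of their separate charges. This property, subadditivity, is central to coherence (Artzner et al., 1999). Its failure for quantiles explains much of the interest in expected shortfall, expectiles and the extremiles of Daouia et al. (2019). For $\tau\ge1/2$, the extremile of a loss $Y$ with quantiles $q_t$ is

$$\xi_\tau(Y)=\int_0^1 r\,t^{r-1}q_t\,dt,\qquad r=\frac{\log(1/2)}{\log\tau}.$$

For integer $r$ this is the expected maximum of $r$ independent copies of $Y$.

Only about $k=n(1-\tau)$ of $n$ observations lie in the relevant tail. With covariates, local methods such as that of Daouia et al. (2022) use a small part of these. Chen et al. (2023), following Ahmad et al. (2020) for quantiles and Girard et al. (2021) for expectiles, avoid this loss through the model $Y=m(X)+\sigma(X)\varepsilon$. They estimate $m$ and $\sigma$ and pool the standardized residuals. If the first step is accurate enough, their intermediate estimator converges at the rate $k^{-1/2}$ in any dimension. Their examples are linear and log-linear scale functions, and single-index models.

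What an insurer reports, however, is an estimate. If two lines of business with loss vectors $y$ and $y'$ are observed at the same covariates, the reported figure $T$ rewards diversification only if $T(y+y')\le T(y)+T(y')$. Without covariates, sample spectral risk measures have this property (Acerbi, 2002). Aichele et al. (2025) characterize coherent estimators, study their consistency, and show that common estimators of coherent risk measures can fail to be coherent. Cont et al. (2010) establish a conflict between subadditivity and robustness. These works leave open whether a subadditive estimator can exploit a regression model.

We answer this question for scale functions $s(\theta_0+\theta^\top X)$ with any positive $C^2$ link $s$. Under the design and tail conditions of Section 2, with an affine mean and $d\ge2$, the best relative error of a positively homogeneous, subadditive estimator has the following order.

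| Link | Minimax rate |
|---|---|
| $(\alpha_0+\alpha_1t)^p$ with $0<p\le1$ | $k^{-1/2}$ |
| any other concave link | $(\log k/k)^{2/5}+k^{-2(1-\gamma)/3}$ |
| any link that is not concave | $k^{-2/(4+d)}$ |

The last is the nonparametric rate of Stone (1980), here appearing with a parametric scale function. In the middle row the exponent changes at $\gamma=2/5$, beyond which the largest observation determines the error. We also treat unknown links, give a further lower bound for fully coherent estimators, and compare with residual-based estimation.

Several ideas are borrowed. Our basic estimator combines the formula of Rockafellar and Uryasev (2002) with the dual program of quantile regression (Gutenbrunner and Jurečková, 1992). That linear estimators depend on a parameter set only through its convex hull, and that unions of many convex sets can cost a logarithm, is known from Cai and Low (2004). One lower bound uses the mixture method described by Ingster and Suslina (2003). The role of power links parallels the characterization of power means as the homogeneous quasi-arithmetic means (Hardy et al., 1952).

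Section 2 sets out the model. Section 3 constructs the estimators, and Section 4 establishes their optimality. Section 5 gives examples and Section 6 concludes. Lemmas and proofs are in the Appendices.

## 2. Subadditive estimators in heavy-tailed heteroscedastic regression model

We observe

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with i.i.d. errors of law $F$. The $X_i$ are deterministic points of a compact convex set $S\subset\mathbb R^d$. The target is

$$\xi_\tau(Y\mid x)=m(x)+\sigma(x)\xi_\tau(\varepsilon)$$

at an interior point $x$. We choose coordinates so that $x=0$ and $\mathbb B(1/L)\subset S\subset\mathbb B(1)$, where $L\ge2$ and $\mathbb B(t)$ is the centered ball of radius $t$. Throughout, $\tau\ge3/4$, so that $r\ge2$ and $n/r\asymp k$.

A *box* is a closed rectangular box of any orientation. Write $|A|$ for its volume and $n(A)$ for the number of design points in it.

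**Condition $\mathcal D$.** Every box satisfies $n(A)\le Ln|A|+L\log n$. Every box inside $\mathbb B(1/L)$ satisfies $n(A)\ge n|A|/L-L\log n$.

By the Vapnik–Chervonenkis relative deviation inequalities, this holds almost surely for large $n$, with a suitable $L$, for an i.i.d. design whose density is bounded, and bounded away from zero near $x$.

**Condition $\mathcal F(\gamma)$.** The law $F$ has mean zero and variance one. Its tail quantile function $U(t)=q_{1-1/t}$ satisfies $U(B)\ge1/B$ and

$$U(tz)\le Bz^\gamma U(t)\qquad(t\ge B,\ z\ge1).$$

Here $0<\gamma<1/2$, and $B$ is a fixed constant exceeding a threshold $B_0(\gamma)$. Any standardized law with tail index below $\gamma$, or with $U(t)\sim ct^\gamma$, meets the condition for some $B$.

A *link* is a positive $C^2$ function $s$ on a nondegenerate compact interval $I$. It defines the scale model

$$\Sigma_s=\{u\mapsto s(\theta_0+\theta^\top u):\ \theta_0+\theta^\top u\in I\text{ for all }u\in S\}.$$

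We call $s$ a *concave power* if $s(t)=(\alpha_0+\alpha_1t)^p$ with $0<p\le1$ and $\alpha_0+\alpha_1t>0$ on $I$.

Let $\Sigma_{\rm np}$ consist of all $C^2$ functions from $S$ to $[1/L,L]$ whose gradient and Hessian are bounded by $L$. Let $\Sigma_{\rm si}$ consist of its single-index members $g(e^\top u)$, and $\Sigma_{\rm csi}$ of the concave members of $\Sigma_{\rm si}$. The *profiles* of a model $\Sigma$ are the functions $\sigma/\sigma(0)$, $\sigma\in\Sigma$.

An estimator is a measurable map $T:\mathbb R^n\to\mathbb R$, which may depend on the design, the level and the model. It is *sublinear* if

$$T(y+y')\le T(y)+T(y'),\qquad T(ay)=aT(y)\quad(a>0).$$

It is *coherent* if it is also nondecreasing in each coordinate and $T(y+a\mathbf 1)=T(y)+a$ for real $a$. For $j\in\{1,2\}$, its error relative to the risk loading is

$$\mathcal E_j(T,\Sigma)=\sup_{m,\sigma,F}\left\|\frac{T(Y_1,\dots,Y_n)-\xi_\tau(Y\mid x)}{\sigma(x)\xi_\tau(\varepsilon)}\right\|_j .$$

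Here $\|\cdot\|_j$ is the $L^j$ norm, and the supremum is over affine $m$, $\sigma\in\Sigma$ and $F$ satisfying $\mathcal F(\gamma)$. The infima over sublinear and coherent estimators are denoted by $\mathcal E_j^{\rm sub}(\Sigma)$ and $\mathcal E_j^{\rm coh}(\Sigma)$.

All results assume Condition $\mathcal D$ and $k\ge k_0$, so they cover fixed and intermediate levels. The positive constants $c,C,k_0$, and those implicit in $\asymp$, depend only on $d,\gamma,B,L$ and the link. We write $f_i=f(X_i)$ and multiply vectors coordinatewise.

## 3. Subadditive estimation of conditional extremile

### 3.1. A coherent estimator on a box

Put $Q(v)=U(1/v)$ and $\mathrm{ES}(t)=t^{-1}\int_0^tQ(v)\,dv$. By Fubini's theorem,

$$\xi_\tau(\varepsilon)=\int_0^1\mathrm{ES}(t)\,\beta(dt),\qquad \beta(dt)=r(r-1)t(1-t)^{r-2}dt. \tag{2}$$

Let $A\subset\mathbb B(1/L)$ be a box centered at $0$ with $n|A|\ge C\log n$. Lemma A.3 supplies a probability vector $\lambda$ on the design points in $A$, with $\sum\lambda_iX_i=0$ and $\max\lambda_i\le C/(n|A|)$. Define

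$$T_A(y)=\int_0^1\max_{w\in W_t}\langle w,y\rangle\,\beta(dt),\qquad W_t=\Big\{w:\ 0\le w_i\le\frac{\lambda_i}t,\ \sum_i w_i=1,\ \sum_i w_iX_i=0\Big\}. \tag{3}$$

Each $W_t$ contains $\lambda$ and consists of probability vectors. Hence $T_A$ is coherent, and 1-Lipschitz for the maximum norm over the points of $A$. Adding an affine function $m$ to the responses adds $m(0)$ to $T_A$.

### 3.2. Three ways of pooling

Let $A_0$ be the centered cube of half-width $h_0=1/(2L\sqrt d)$, and put

$$\delta_k=(\log k/k)^{2/5}+k^{-2(1-\gamma)/3}.$$

**Power estimator.** The profiles of a concave power have the form $(1+b^\top u)^p$. For a suitable constant $C_1$, the vector $b$ lies in the compact convex set $\mathcal B=\{b:C_1^{-1}\le1+b^\top u\le C_1\text{ on }S\}$. Let $\widehat m$ be the affine least squares fit with the weights $\lambda$ of $A_0$. Set

$$T^{P}(y)=\widehat m(0)+\max_{b\in\mathcal B}T_{A_0}\Big(\big[(1+b^\top X_i)^{1-p}(y_i-\widehat m_i)\big]_{i\le n}\Big).$$

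Since $\widehat m$ is linear in $y$, this estimator is sublinear. For $p=1$ it equals $T_{A_0}$ and is coherent.

**Slab estimator.** Let $d\ge2$ and $h=\delta_k^{1/2}$. Take an $h$-net $\mathcal N$ of the unit sphere with at most $Ch^{1-d}$ points. Let $A_e$ be a centered box of half-width $h$ along $e$ and $h_0$ along its other axes. The estimator $T^S=\max_{e\in\mathcal N}T_{A_e}$ is coherent.

**Local estimator.** Let $T^L=T_A$, where $A$ is the centered cube of half-width $k^{-1/(4+d)}$. This estimator is coherent too.

**Theorem 3.1.**

*(i) If $s$ is a concave power, then $\mathcal E_2(T^P,\Sigma_s)\le Ck^{-1/2}$.*

*(ii) Let $d\ge2$. If $\Sigma=\Sigma_{\rm csi}$, or $\Sigma=\Sigma_s$ with $s$ concave, then $\mathcal E_2(T^S,\Sigma)\le C\delta_k$.*

*(iii) If $\Sigma=\Sigma_{\rm np}$, or $\Sigma=\Sigma_s$ for any link, then $\mathcal E_2(T^L,\Sigma)\le Ck^{-2/(4+d)}$. This bound persists when $m$ ranges over all $C^2$ functions with Hessian bounded by $L$.*

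**Remark 1.** The first two estimators replace estimation of $\theta$ by maximization, which preserves subadditivity. This works because a wrong choice of $b$ or $e$ still leaves a concave scale function. By Jensen's inequality, it can only understate the risk, apart from sampling error.

## 4. Minimax rates for conditional extremile

### 4.1. Lower bounds for a general scale model

A function $D\ge0$ is a *gap of weight $\pi_0>0$* for $\Sigma$ if there are profiles $\sigma,\sigma^{(1)},\dots,\sigma^{(J)}$ and numbers $\pi_j\ge0$ with $\pi_0+\dots+\pi_J=1$ such that

$$\pi_0+\sum_{j=1}^J\pi_j\sigma^{(j)}\ \ge\ \sigma+D\quad\text{on }S. \tag{4}$$

All the profiles in (4) give the same target. An accurate sublinear estimator must therefore depend mainly on observations at which $D$ is small. The next result makes this quantitative.

**Proposition 4.1.** *Let $\Sigma$ contain a constant function and have profiles bounded by $M$. There are constants $K,C,c$, depending only on $\gamma,B,M,\pi_0$, with the following property. Suppose that a sublinear $T$ has $\mathcal E_1(T,\Sigma)\le\Delta$, where $0<\Delta\le1/K$. For a randomly chosen gap $D$ of weight $\pi_0$, let $\mathcal A=\{i:D(X_i)\le K\Delta\}$, and let $\mathcal A'$ be an independent copy. Then, with $\nu=1/(1-\gamma)$,*

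$$\mathbb E\exp\{C\Delta^2\,\#(\mathcal A\cap\mathcal A')/r\}>2, \tag{5}$$

$$\frac{\Delta^\nu}{r}\sum_{i=1}^n\mathbb P(i\in\mathcal A)^\nu\ge c. \tag{6}$$

**Remark 2.** The proof uses only $m=0$ and two noise laws: symmetric generalized Pareto laws with indices $\gamma$ and $\gamma/2$. This is the family simulated by Chen et al. (2023). The resulting slow rates are therefore not caused by irregular members of the noise class.

### 4.2. Classification of link functions

We can now state the main result.

**Theorem 4.1.** *Let $s$ be any link, $j\in\{1,2\}$ and $d\ge2$. Then*

$$\mathcal E_j^{\rm sub}(\Sigma_s)\asymp\begin{cases}k^{-1/2}&\text{if $s$ is a concave power},\\[2pt] (\log k/k)^{2/5}+k^{-2(1-\gamma)/3}&\text{if $s$ is concave but not a concave power},\\[2pt] k^{-2/(4+d)}&\text{if $s$ is not concave}.\end{cases}$$

*For $d=1$, the rate is $k^{-1/2}$ for concave powers and $k^{-2/5}$ for all other links.*

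**Corollary 4.1.** *For $j\in\{1,2\}$, we have $\mathcal E_j^{\rm sub}(\Sigma_{\rm si})\asymp\mathcal E_j^{\rm sub}(\Sigma_{\rm np})\asymp k^{-2/(4+d)}$. If $d\ge2$, then $\mathcal E_j^{\rm sub}(\Sigma_{\rm csi})\asymp\delta_k$. The same rates hold for coherent estimators.*

**Remark 3.** Unless the link is a concave power, knowing it exactly gives no better rate than knowing whether it is concave. In the middle case, the estimator must rely on a thin slab around a level set of $\sigma$. Subadditivity then makes it sensitive to slabs of every direction when the data are homoscedastic. The most unfavorable slab produces the logarithm. The slab containing the largest observation produces the term $k^{-2(1-\gamma)/3}$, which dominates exactly when $\gamma>2/5$.

### 4.3. Fully coherent estimators

**Theorem 4.2.** *If $s$ is affine, or is not a concave power, then $\mathcal E_j^{\rm coh}(\Sigma_s)\asymp\mathcal E_j^{\rm sub}(\Sigma_s)$ for $j\in\{1,2\}$. If $s$ is a non-affine concave power and $r\ge8\log k$, then*

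$$\mathcal E_1^{\rm coh}(\Sigma_s)\ge k^{-2/5}/\log k .$$

*Consequently, along sequences with $k\to\infty$ and $r\ge8\log k$, coherent estimators attain the rate $k^{-1/2}$ if and only if $s$ is affine.*

**Remark 4.** For non-affine concave powers we do not determine the exact coherent rate. Theorem 3.1 gives the upper bound $C\delta_k$, which matches the lower bound up to logarithms when $\gamma\le2/5$.

### 4.4. Comparison with residual-based estimation

The following benchmark uses the same loss and the same classes as Theorem 4.1.

**Proposition 4.2.** *Let $\Sigma=\Sigma_s$ or $\Sigma=\Sigma_{\rm si}$. There is a positively homogeneous residual-based estimator $T^R$ with $\mathcal E_1(T^R,\Sigma)\le Ck^{-1/2}$ whenever $k\le n^{1/3}$. For $\Sigma_s$ with $s(t)=e^t$, no upper restriction on $k$ is needed.*

The extra accuracy has a cost. For any positively homogeneous estimator $T$, let

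$$T^\flat(y)=\inf\Big\{\sum_{l=1}^JT(y^{(l)}):\ J\ge1,\ \sum_{l=1}^Jy^{(l)}=y\Big\}.$$

This is the least total capital that can be reported by dividing the observed losses among several entities.

**Corollary 4.2.** *Every positively homogeneous estimator satisfies*

$$\mathcal E_1(T,\Sigma)+\sup_{m,\sigma,F}\frac{\mathbb E(T-T^\flat)(Y_1,\dots,Y_n)}{\sigma(x)\xi_\tau(\varepsilon)}\ \ge\ \mathcal E_1^{\rm sub}(\Sigma).$$

## 5. Examples

**Mean-variance regression model.** Chen et al. (2023), following Spady and Stouli (2018), mention the links $t$ and $e^t$. They fix the intercept of the index, whereas we leave it free. These two links lie at opposite ends of Theorem 4.1. The first admits a coherent estimator with rate $k^{-1/2}$. For the second, with four covariates, no sublinear estimator improves on $k^{-1/4}$. By Corollary 4.2, any homogeneous estimator with error $O(k^{-1/2})$ then allows a worst-case expected relative saving of order at least $k^{-1/4}$ from splitting the losses.

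The classification is sensitive to small changes of link. On $I=[1,2]$, the link $t^{1.01}$ has the nonparametric rate. The link $\sqrt t$, which describes an affine conditional variance, has sublinear rate $k^{-1/2}$. The link $1+\sqrt t$ belongs to the middle class.

**Heteroscedastic single-index model.** Let the mean and scale be single-index functions with unknown links, where $\sigma\in\Sigma_{\rm si}$ and $m$ is $C^2$ with Hessian bounded by $L$. The lower bound of Corollary 4.1 uses only $m=0$, and Theorem 3.1(iii) allows such means. The optimal sublinear rate is therefore $k^{-2/(4+d)}$, as if there were no index structure.

## 6. Conclusion

Whether a subadditive estimator can use a heteroscedastic regression model depends on the curvature of the link. Under our conditions, concave powers allow pooling at the rate $k^{-1/2}$, other concave links allow pooling along slabs, and the remaining links give no improvement over local smoothing. The results concern fixed and intermediate levels with $\gamma<1/2$. Infinite-variance noise and the exact coherent rate for non-affine concave powers are not settled here.

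## Appendix A. Auxiliary lemmas

We use two standard inequalities for independent summands.

**(Bernstein)** If $Z_i\le b$ with $b>0$ and $\sum\mathbb EZ_i^2\le v$, then $\mathbb P\{\sum(Z_i-\mathbb EZ_i)>\sqrt{2vy}+by\}\le e^{-y}$ for $y>0$ (Boucheron et al., 2013, Theorem 2.10).

**(Maximal)** Let $|Z_i(a)|\le\Xi_i$. Suppose that either $Z_i$ is $\Xi_i$-Lipschitz on a fixed bounded subset of $\mathbb R^d$, or $a$ ranges over boxes and $Z_i(a)=Z_i\mathbb 1\{X_i\in a\}$. Then $\mathbb E\sup_a|\sum\{Z_i(a)-\mathbb EZ_i(a)\}|^2\le C\sum\mathbb E\Xi_i^2$ (Pollard, 1990, Section 7).

In this appendix $F$ satisfies $\mathcal F(\gamma)$, $\xi=\xi_\tau(\varepsilon)$, and $\varepsilon_i=Q(\omega_i)$ with independent uniform variables $\omega_i$.

**Lemma A.1.** *We have $\xi\ge cU(Br)\ge c/B$. With $\Lambda(t)=\xi\{1+(rt)^{-\gamma}\}$,*

$$Q(t)\le C\Lambda(t),\qquad\int_0^tQ^2\le Ct\Lambda(t)^2,\qquad0\le\mathrm{ES}(t)\le C\Lambda(t)\sqrt{1-t},$$

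*and $\int\Lambda(t)t^{-1/2}\beta(dt)\le C\xi\sqrt r$.*

**Proof.** Since $\varepsilon$ is centered, $\mathrm{ES}\ge0$. On $(0,1/(Br)]$, which has $\beta$-mass at least $c$, we have $\mathrm{ES}\ge U(Br)\ge1/B$. Thus (2) gives the first claim. The bound on $Q$ follows from $\mathcal F(\gamma)$ for $t\le1/(Br)$ and from monotonicity otherwise.

As $\gamma<1/2$, the positive part of $Q$ contributes at most $Ct\Lambda(t)^2$ to $\int_0^tQ^2$. The negative part contributes at most $\mathbb 1\{t>1/B\}\le Bt$. For $t\le1/2$, Cauchy–Schwarz now gives the bound on $\mathrm{ES}$. For $t>1/2$, use $\mathrm{ES}(t)=-t^{-1}\int_t^1Q\le2\sqrt{1-t}$. The last claim holds because the density of $\beta$ is at most $e^2r^2te^{-rt}$. □

**Lemma A.2.** *Define*

$$\psi(y)=\int_0^1\{Q(t)+(y-Q(t))_+/t\}\,\beta(dt),\qquad G_i=(r\omega_i)^{-\gamma}e^{-r\omega_i/4}.$$

*For $a\in[0,1]$, we have $\mathbb E\psi(a\varepsilon_i)\le\xi$ and $\psi(a\varepsilon_i)-\psi(0)\le C\xi rG_i$. The map $a\mapsto\psi(a\varepsilon_i)$ is $\Xi_i$-Lipschitz on $[0,1]$, where $\Xi_i=C(\xi rG_i+|\varepsilon_i|)$. Moreover,*

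$$\mathbb E(G_i+G_i^2)\le C/r,\qquad\mathbb P(G_i>z)\le z^{-1/\gamma}/r,\qquad\mathbb E\Xi_i^2\le C\xi^2r.$$

**Proof.** The function $\psi$ is convex and nondecreasing. Since $Q(t)+\mathbb E(\varepsilon-Q(t))_+/t=\mathrm{ES}(t)$, we have $\mathbb E\psi(\varepsilon)=\xi$. Jensen's inequality gives $\psi(0)\le\xi$, and convexity gives the first claim.

On $(-\infty,Q(v)]$ the slope of $\psi$ is at most

$$\int_v^1t^{-1}\beta(dt)=r(1-v)^{r-1}\le re^{-rv/2}.$$

Taking $v=1/B$ bounds the slope on the negative axis by $C$. If $\varepsilon_i>0$, take $v=\omega_i$ and note that $re^{-r\omega_i/2}\varepsilon_i\le C\xi rG_i$ by Lemma A.1. This proves the pathwise claims. The rest follows by integration. □

For a centered box $A$, let $\widetilde X_i$ contain the coordinates of $X_i$ along the axes of $A$, divided by the half-widths. Put $z_i=(1,\widetilde X_i^\top)^\top$ and $N=n|A|$.

**Lemma A.3.** *If $A\subset\mathbb B(1/L)$ and $N\ge C\log n$, there is a probability vector $\lambda$ on the points of $A$ with $\sum\lambda_iX_i=0$ and $\max\lambda_i\le C/N$, such that $\Gamma=\sum\lambda_iz_iz_i^\top$ has smallest eigenvalue at least $c$.*

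**Proof.** Consider the $2^d$ corner boxes on which each normalized coordinate has a prescribed sign and modulus at least $1/2$. By Condition $\mathcal D$, each corner, and $A$ itself, contains between $cN$ and $CN$ points. For every $(v_0,v)$ with $v_0\ge0$, there is a corner on which

$$v_0+v^\top\widetilde X_i\ge v_0+\tfrac12\textstyle\sum_l|v_l|. \tag{7}$$

In particular, the convex hull of the corner centroids contains $[-1/2,1/2]^d$.

Let $\lambda''$ be uniform on the points of $A$, with normalized centroid $\bar X$. Some mixture $\lambda'$ of the uniform weights on the corners has centroid $-\bar X/2$. Take $\lambda=(2\lambda'+\lambda'')/3$. Each corner has $\lambda$-mass at least $c$, so (7) gives the eigenvalue bound. □

**Lemma A.4.** *Let $A$ be as in Lemma A.3, and let $0<\sigma_i\le C$ on $A$.*

*(a) We have $\|\{\langle\lambda,\sigma\rangle\xi-T_A(\sigma\varepsilon)\}_+\|_2\le C\xi\sqrt{r/N}$.*

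*(b) If $\ell$ is affine and $\ell_i\ge\sigma_i$ on $A$, then*

$$T_A(\sigma\varepsilon)\le\ell(0)\xi+\sum_i\lambda_i(\zeta_i-\mathbb E\zeta_i),\qquad\zeta_i=\ell_i\{\psi(\sigma_i\varepsilon_i/\ell_i)-\psi(0)\}.$$

**Proof.** (a) Fix $t$. Put $w_i^\circ=\lambda_i\mathbb 1\{\omega_i\le t\}/t$ and $g=\sum(w_i^\circ-\lambda_i)z_i$. Then $\mathbb E\|g\|^2\le C(1-t)/(Nt)$.

Choose $c_1>0$ such that $|z_i^\top\Gamma^{-1}v|\le\|v\|/c_1$ for all $v$ and all points of $A$. Set

$$\varrho=c_1(1-t),\qquad v=-\varrho\frac g{\|g\|},\qquad w_i'=\lambda_i(1+z_i^\top\Gamma^{-1}v),\qquad\eta=\frac{\|g\|}{\|g\|+\varrho},$$

with $v=0$ if $g=0$. Then $0\le w_i'\le(2-t)\lambda_i\le\lambda_i/t$ and $\sum(w_i'-\lambda_i)z_i=v$. Since $(1-\eta)g+\eta v=0$, the vector $w=(1-\eta)w^\circ+\eta w'$ belongs to $W_t$.

The variable $\langle w^\circ,\sigma\varepsilon\rangle$ has mean $\mu=\langle\lambda,\sigma\rangle\mathrm{ES}(t)$, and

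$$\mu-\langle w,\sigma\varepsilon\rangle\le|\mu-\langle w^\circ,\sigma\varepsilon\rangle|+\mu\|g\|/\varrho+C\Big\|\sum_i\lambda_i\sigma_i\varepsilon_iz_i\Big\|.$$

By Lemma A.1, each term has $L^2$ norm at most $C\Lambda(t)/\sqrt{Nt}$. Integrate against $\beta$ using Minkowski's inequality.

(b) For $w\in W_t$, we have $\langle w,\ell\rangle=\langle\lambda,\ell\rangle=\ell(0)$. Hence, for any $y$,

$$\langle w,y\rangle=\ell(0)Q(t)+\sum_iw_i\{y_i-\ell_iQ(t)\}\le\sum_i\lambda_i\ell_i\{Q(t)+(y_i/\ell_i-Q(t))_+/t\}.$$

Integration gives

$$T_A(y)\le\sum_i\lambda_i\ell_i\psi(y_i/\ell_i). \tag{8}$$

For $y=\sigma\varepsilon$, the right side has mean at most $\ell(0)\xi$ by Lemma A.2. □

**Lemma A.5.** *(a) If $s$ is not concave, then $c\|u\|^2$ is a gap for $\Sigma_s$. It is also a gap for $\Sigma_{\rm si}$.*

*(b) If $s$ is concave but not a concave power, then $c(e^\top u)^2$ is a gap for $\Sigma_s$ for every unit vector $e$, with $c$ and the weight independent of $e$. The same holds for $\Sigma_{\rm csi}$.*

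**Proof.** (a) Choose an interior point $a$ of $I$ with $s''(a)>0$. For a small fixed $b>0$, Taylor's formula gives

$$\frac12+\frac1{4d}\sum_{l=1}^d\frac{s(a+bu_l)+s(a-bu_l)}{s(a)}\ge1+c\|u\|^2 .$$

For $\Sigma_{\rm si}$, use the profiles $1+u_l^2/2$ in the same way.

(b) The link is not constant. Let $I_0$ be a maximal open subinterval of $I$ on which $s'\ne0$, and put $\kappa=ss''/(s')^2\le0$ there.

We claim that $\kappa$ is not constant. Otherwise $(s/s')'=1-\kappa$ would make $s/s'$ affine, and hence bounded. Then $s'$ could not vanish at an endpoint of $I_0$, so $I_0$ would be the interior of $I$. Integration would show that $s$ is a concave power with $p=1/(1-\kappa)$, a contradiction.

Choose $a_0,a_1\in I_0$ with $\kappa(a_0)<\kappa(a_1)$. Then choose $\pi_0>0$ so small that $\kappa(a_0)<\kappa(a_1)/(1-\pi_0)$. Write $v=e^\top u$. As $b\to0$, the profiles

$$\sigma_{a,b}(u)=\frac{s\big(a+bv\,s(a)/s'(a)\big)}{s(a)}$$

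equal $1+bv+\frac12\{\kappa(a)+o(1)\}b^2v^2$, uniformly for $|v|\le1$. For a small fixed $b$, it follows that

$$\pi_0+(1-\pi_0)\sigma_{a_1,b/(1-\pi_0)}\ge\sigma_{a_0,b}+cv^2 .$$

For $\Sigma_{\rm csi}$, take $\pi_0=1$ and $\sigma=1-v^2/2$. □

## Appendix B. Proofs of main results

Since $k\le n$, the boxes used by the estimators satisfy $n|A|\ge C\log n$ once $k_0$ is large.

**Proof of Theorem 3.1.** By homogeneity and equivariance, assume that $m=0$ and $\sigma(0)=1$.

(i) Let $\sigma(u)=(1+b_0^\top u)^p$. By Lemma A.3, $\|\sup_S|\widehat m|\,\|_2\le Cn^{-1/2}$. Removing $\widehat m$ from $T^P$ therefore changes it by at most $Cn^{-1/2}$ in $L^2$.

The remaining statistic is $\max_bT_{A_0}(\sigma_b\varepsilon)$. Here, by the arithmetic–geometric mean inequality,

$$\sigma_b(u)=(1+b^\top u)^{1-p}(1+b_0^\top u)^p\le\ell_b(u):=1+\{(1-p)b+pb_0\}^\top u .$$

Since $\langle\lambda,\sigma_{b_0}\rangle=1$, Lemma A.4(a) bounds the downward error by $C\xi k^{-1/2}$.

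For the upward error, apply Lemma A.4(b) with $\ell_b$. Both $\ell_b$ and $\sigma_b/\ell_b$ are Lipschitz in $b\in\mathcal B$. By Lemma A.2, $\zeta_i(b)$ is thus bounded by $C\Xi_i$ and is $C\Xi_i$-Lipschitz. The maximal inequality gives

$$\Big\|\sup_b\Big|\sum_i\lambda_i\{\zeta_i(b)-\mathbb E\zeta_i(b)\}\Big|\Big\|_2\le C\xi\sqrt{r/n}\le C\xi k^{-1/2}.$$

(ii) Let $e_0$ be a unit index direction of $\sigma$, and choose $e\in\mathcal N$ with $\|e-e_0\|\le h$. On $A_e$ we have $|e_0^\top u|\le2h$. So $\sigma$ differs there by at most $Ch^2$ from its tangent $\ell$ at $0$. Lemma A.4(a) bounds the downward error by $C\xi\{h^2+(kh)^{-1/2}\}$.

By concavity, $\ell\ge\sigma$ on all of $S$. Hence Lemma A.4(b) applies to every slab with the same $\zeta_i$. These satisfy $\zeta_i\le C_2\xi rG_i$ and $\mathbb E\zeta_i^2\le C\xi^2r$. Put $z_*=k^\gamma/\log k$ and $\zeta_i'=\min(\zeta_i,C_2\xi rz_*)$. The weights $\lambda^e$ of $A_e$ are at most $C/(nh)$, so

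$$T^S-\xi\le\max_e\sum_i\lambda_i^e(\zeta_i'-\mathbb E\zeta_i')+\frac{C\xi}{kh}\,J\max_iG_i, \tag{9}$$

where $J=\max_e\#\{i:X_i\in A_e,\ G_i>z_*\}$.

Apply Bernstein's inequality with $v=C\xi^2/(kh)$ and $b=C\xi z_*/(kh)$. Since $\log\#\mathcal N\le C\log k$, a union bound shows that the positive part of the first term in (9) has $L^2$ norm at most

$$C\xi\Big\{\sqrt{\frac{\log k}{kh}}+\frac{k^\gamma}{kh}\Big\}. \tag{10}$$

The expected count in each slab is at most $Ckh\,z_*^{-1/\gamma}=Ch(\log k)^{1/\gamma}\le h^{1/2}$. Independence gives $\mathbb P(J\ge l)\le Ch^{1-d+l/2}$, so every fixed moment of $J$ is bounded. Also $\mathbb P(\max_iG_i>z)\le Ckz^{-1/\gamma}$, whence $\|\max_iG_i\|_a\le Ck^\gamma$ for a fixed $a\in(2,1/\gamma)$. By Hölder's inequality, the second term in (9) also obeys the bound (10).

Finally, $h^5\ge\log k/k$ and $h^3\ge k^{\gamma-1}$. All the errors are therefore at most $C\xi h^2=C\xi\delta_k$.

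(iii) Put $h=k^{-1/(4+d)}$. Apply Lemma A.4, taking for $\ell$ the tangent of $\sigma$ plus $Ch^2$. We have $\langle\lambda,\sigma\rangle\ge1-Ch^2$ and $\mathrm{Var}(\sum\lambda_i\zeta_i)\le C\xi^2/(kh^d)$. The error is thus at most $C\xi\{h^2+(kh^d)^{-1/2}\}\le C\xi h^2$. A mean with bounded Hessian is within $Ch^2$ of its tangent on the cube, and so adds at most $Ch^2\le C\xi h^2$. □

**Proof of Proposition 4.1.**

*Step 1: symmetrization.* Let $V_i=\omega_i^{-\gamma}-1$ and $V_i'=\omega_i^{-\gamma/2}-1$. Let $R_i$ be independent symmetric signs, independent of the $\omega_i$. After standardization, the laws of $R_iV_i$ and $R_iV_i'$ satisfy $\mathcal F(\gamma)$ if $B_0(\gamma)$ is large. Homogeneity lets us ignore this standardization and replace scale functions by profiles. By Lemma A.1 and direct integration, the two extremiles satisfy $\xi\asymp r^\gamma$ and $\xi'\asymp r^{\gamma/2}$.

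Define $\Phi(v)=\mathbb ET(R_1v_1,\dots,R_nv_n)$. This function is sublinear and invariant under sign changes. It is therefore nonnegative, and nondecreasing on $\mathbb R_+^n$. Jensen's inequality gives, for every profile $\sigma$,

$$\mathbb E|\Phi(\sigma V)-\xi|\le\Delta\xi,\qquad\mathbb E\Phi(V')\le2\xi'. \tag{11}$$

*Step 2: capped losses contribute little.* Put $t_0=\min(1,K_0/r)$ and $q=t_0^{-\gamma}-1$. Since $V_i=V_i'(\omega_i^{-\gamma/2}+1)$, we have $V_i\wedge q\le2t_0^{-\gamma/2}V_i'$. If $K_0<r$, then (11) gives $\mathbb E\Phi(V\wedge q)\le CK_0^{-\gamma/2}\xi$. Otherwise $q=0$. For a large fixed $K_0$, we thus have

$$\mathbb E\Phi(V\wedge q)\le\frac\xi{24M},\qquad\mathbb P(V_i>q)\le\frac Cr,\qquad\mathbb E(V_i-q)_+\le Cr^{\gamma-1}. \tag{12}$$

*Step 3: a small stretch on $\mathcal A$ raises the estimate.* Take $K=24M/\pi_0$ and $\eta=24\Delta\le1$. With $D$ independent of $V$, define

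$$V_i^+=V_i+K\Delta(V_i-q)_+\mathbb 1\{i\in\mathcal A\}.$$

Outside $\mathcal A$ we have $D_i\ge\eta\sigma_i$. Inside $\mathcal A$, write $V_i=V_i\wedge q+(V_i-q)_+$. In both cases (4) yields the coordinatewise inequality

$$(1+\eta)\sigma V\le\pi_0V^++\sum_{j\ge1}\pi_j\sigma^{(j)}V+\eta M(V\wedge q).$$

Apply $\Phi$. By (11) and (12), for each fixed gap,

$$\pi_0\Phi(V^+)\ge(\pi_0+\eta)\xi-Z,\qquad\mathbb E|Z|\le4\Delta\xi .$$

Markov's inequality, together with (11) for the constant profile, now gives

$$\mathbb P\{\Phi(V^+)\ge(1+8\Delta)\xi\}\ge\tfrac34,\qquad\mathbb P\{\Phi(V)\ge(1+8\Delta)\xi\}\le\tfrac18. \tag{13}$$

*Step 4: proof of (5).* The likelihood ratio $f$ of one stretched coordinate equals one on $[0,q]$. For $v>q$, with $a=1+K\Delta$,

$$f(v)=\frac1a\left(\frac{1+v}{1+q+(v-q)/a}\right)^{1+1/\gamma}\in[a^{-1},a^{1/\gamma}]. \tag{14}$$

Thus $\chi:=\mathbb E\{f(V_1)-1\}^2\le C\Delta^2/r$. The likelihood ratio of $V^+$ with respect to $V$, averaged over $\mathcal A$, has second moment $\mathbb E(1+\chi)^{\#(\mathcal A\cap\mathcal A')}$. If this were at most $2$, the total variation distance would be at most $1/2$. That contradicts (13).

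*Step 5: proof of (6).* We replace the many small increases by at most one large increase. Put

$$g_i=\mathbb E(V_i^+-V_i)\le C\Delta r^{\gamma-1}\mathbb P(i\in\mathcal A).$$

Define $H_i$ by $g_i/H_i=(3H_i)^{-1/\gamma}$, with $H_i=\infty$ if $g_i=0$. Then $H_i^{-1/\gamma}=(3^{1/\gamma}g_i)^\nu$. If (6) fails for a small enough $c$, then $\sum_iH_i^{-1/\gamma}\le1/8$, and in particular $H_i\ge1$.

Let $p_i=(V_i^+-V_i)/H_i$. This depends only on $V_i$ and $\mathcal A$, and

$$\mathbb Ep_i=(3H_i)^{-1/\gamma}\le\mathbb P(V_i>2H_i).$$

By a union bound and Markov's inequality, the event $\mathcal G=\{V_i\le H_i\text{ for all }i,\ \sum_ip_i\le1\}$ has probability at least $3/4$.

On $\mathcal G$, construct $V^*$ as follows. With probability $p_i$, replace only coordinate $i$ of $V$ by an independent draw from the law of $V_i$ given $V_i>2H_i$. With the remaining probability, change nothing. A replacement adds at least $H_i$, so $\mathbb E(V^*\mid V,\mathcal A)\ge V^+$ on $\mathcal G$.

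The events $E_0=\{V_l\le H_l\text{ for all }l\}$ and $E_i=\{V_i>2H_i,\ V_l\le H_l\text{ for }l\ne i\}$ are disjoint. For every $\phi\ge0$, independence therefore gives

$$\mathbb E[\phi(V^*)\mathbb 1_{\mathcal G}]\le\mathbb E[\phi(V)\mathbb 1_{E_0}]+\sum_{i:g_i>0}\frac{\mathbb Ep_i}{\mathbb P(V_i>2H_i)}\mathbb E[\phi(V)\mathbb 1_{E_i}]\le\mathbb E\phi(V).$$

Take the convex nondecreasing function $\phi=(\Phi/\xi-1)_+$. By (11), conditional Jensen and (13),

$$\Delta\ge\mathbb E\phi(V)\ge\mathbb E[\phi(V^+)\mathbb 1_{\mathcal G}]\ge8\Delta\left(\tfrac34-\tfrac14\right)=4\Delta,$$

a contradiction. □

**Proof of Theorem 4.1 and Corollary 4.1.** The upper bounds follow from Theorem 3.1, whose estimators in (ii) and (iii) are coherent. Since $\mathcal E_1\le\mathcal E_2$, it suffices to bound $\mathcal E_1^{\rm sub}$ from below. For each claimed rate $\delta$, we suppose that a sublinear estimator has error at most $\Delta=c_2\delta$. We then contradict Proposition 4.1 for a small fixed $c_2$. Put $h=\delta^{1/2}$.

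*The rate $\delta=k^{-1/2}$.* The function $D=0$ is always a gap. The exponent in (5) is $C\Delta^2n/r\le Cc_2^2$, so (5) fails.

*The rate $\delta=k^{-2/(4+d)}$.* Use the gap $c\|u\|^2$ of Lemma A.5(a). For small $c_2$, the points of $\mathcal A$ lie in $\mathbb B(h)$, so $\#\mathcal A\le Cnh^d$. The exponent in (5) is at most $Cc_2^2kh^{4+d}=Cc_2^2$, and again (5) fails. When $d=1$, Lemma A.5(b) supplies the same gap, which completes that case.

Now let $d\ge2$ and use the gaps of Lemma A.5(b). For small $c_2$, the points of $\mathcal A$ lie in the slab $\{|e^\top u|\le h\}$.

*The rate $\delta=(\log k/k)^{2/5}$.* Let $J=\lceil h^{-1/2}\rceil$. Choose $e$ uniformly among the $J$ directions with angles $\pi l/J$, $1\le l\le J$, in a fixed plane. Each slab contains at most $Cnh$ design points. Within $S$, two different slabs intersect inside a box with half-widths $h,Jh,1,\dots,1$. They therefore share at most $Cnh^{3/2}$ points. Since $kh^5=\log k$, the left side of (5) is at most

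$$J^{-1}k^{Cc_2^2}+\exp(Cc_2^2h^{1/2}\log k).$$

As $J\ge(k/\log k)^{1/10}$, this is below $2$ for small $c_2$ and large $k$.

*The rate $\delta=k^{-2(1-\gamma)/3}$.* Choose $e$ uniformly on the sphere. Then $\mathbb P(i\in\mathcal A)\le C\min(1,h/\|X_i\|)$. We have $\nu<2\le d$ and $h^\nu=k^{-1/3}$. Summation over dyadic shells gives

$$\sum_i\mathbb P(i\in\mathcal A)^\nu\le C\sum_{l\ge0:\ 2^lh\le2}2^{-l\nu}\{n(2^lh)^d+\log n\}\le Cnh^\nu .$$

The left side of (6) is thus at most $Cc_2^\nu kh^{3\nu}=Cc_2^\nu$, so (6) fails.

The last two bounds together give $\mathcal E_1^{\rm sub}\ge c\delta_k$. □

**Proof of Theorem 4.2.** In the first assertion, the estimators attaining the rates of Theorem 4.1 are coherent. For the second, suppose that a coherent $T$ has $\mathcal E_1(T,\Sigma_s)\le\Delta=k^{-2/5}/\log k$.

A coherent map has the form $T(y)=\max_{w\in W}\langle w,y\rangle$ for a compact set $W$ of probability vectors (Artzner et al., 1999; Aichele et al., 2025, Theorem 4.1). Apply the error bound with mean $am$, divide by $a$, and let $a\to\infty$. This shows that $T((m_i)_i)=m(0)$ for every affine $m$. Hence $\sum w_iX_i=0$ for all $w\in W$.

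Fix a profile $\sigma(u)=(1+bu_1)^p$ with $b\ne0$. Its tangent $\ell$ at $0$ satisfies $\ell-\sigma\ge cu_1^2$. Let $\varepsilon_i=R_iV_i$ and $\xi$ be as in the proof of Proposition 4.1. Put

$$t_1=\frac{4\log k}r\le\frac12,\qquad q=t_1^{-\gamma}-1,\qquad\varepsilon_i^{(1)}=R_i(V_i\wedge q),\qquad\varepsilon_i^{(2)}=\varepsilon_i-\tfrac12\varepsilon_i^{(1)}.$$

Both new variables are nondecreasing functions of $\varepsilon_i$. Their extremiles satisfy

$$\xi=\tfrac12\xi^{(1)}+\xi^{(2)},\qquad\xi^{(1)}\ge q\{1-2(1-t_1/2)^r\}\ge q(1-2k^{-2}),\qquad\xi\le Cq(\log k)^\gamma .$$

Since $V_i/2\le|\varepsilon_i^{(2)}|\le V_i$, the standardized law of $\varepsilon^{(2)}$ satisfies $\mathcal F(\gamma)$ when $B_0(\gamma)$ is large. With probability at least $3/4$, therefore,

$$T(\sigma\varepsilon)\ge(1-8\Delta)\xi\quad\text{and}\quad T(\sigma\varepsilon^{(2)})\le\xi^{(2)}+8\Delta\xi .$$

On this event, let $w\in W$ attain $T(\sigma\varepsilon)$. Subtraction gives $\langle w,\sigma\varepsilon^{(1)}\rangle\ge\xi^{(1)}-32\Delta\xi$. Since $\langle w,\ell\rangle=1$, it follows with $\Delta'=\Delta(\log k)^\gamma$ that

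$$\sum_iw_i\big\{(\ell_i-\sigma_i)+\sigma_i(1-\varepsilon_i^{(1)}/q)\big\}\le C\Delta'.$$

Both terms in braces are nonnegative. Let $\mathcal A=\{i:X_{i1}^2\le C_3\Delta'\}$ with $C_3$ large. For large $k$, the vector $w$ puts mass at least $1/2$ on $\{i\in\mathcal A:\varepsilon_i\ge3q/4\}$.

Define $\varepsilon_i^+=\varepsilon_i+K\Delta'(\varepsilon_i-q/2)_+\mathbb 1\{i\in\mathcal A\}$. For a large constant $K$, on the same event,

$$T(\sigma\varepsilon^+)\ge\langle w,\sigma\varepsilon^+\rangle\ge(1-8\Delta)\xi+cK\Delta'q\ge(1+8\Delta)\xi .$$

But $T(\sigma\varepsilon)$ reaches this value with probability at most $1/8$. So the laws of $\varepsilon^+$ and $\varepsilon$ have total variation distance at least $5/8$.

On the other hand, $\mathbb P(\varepsilon_i>q/2)\le Ct_1$ and $\#\mathcal A\le Cn\sqrt{\Delta'}$. By the calculation in (14), their chi-squared divergence satisfies

$$\log(1+\chi^2)\le C(\Delta')^{5/2}k\log k=C(\log k)^{1-5(1-\gamma)/2}.$$

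This tends to zero because $\gamma<1/2$, a contradiction for large $k$. The final assertion follows from the first two and Theorem 4.1. □

**Proof of Proposition 4.2.** Let $\widehat e_i=Y_i-\widehat m_i$, and define $\|v\|_\square=\max_A|n^{-1}\sum_{X_i\in A}v_i|$, where $A$ ranges over boxes. Choose $\widehat f=\widehat a\,\widehat\sigma$ minimizing $\|\,|\widehat e|-\widehat f\,\|_\square$, with $\widehat a\ge0$ and $\widehat\sigma$ in the uniform closure of the profiles. This closure is compact. The choice can be made measurably and equivariantly under rescaling of the data. Set

$$T^R=\widehat m(0)+T_{A_0}(\widehat e/\widehat\sigma).$$

Assume that $m=0$ and $\sigma(0)=1$. Put $f=\sigma\,\mathbb E|\varepsilon|$, and note that $B^{-2}\le\mathbb E|\varepsilon|\le1$. The maximal inequality and the bound on $\widehat m$ show that $Z=\|\widehat f-f\|_\square$ satisfies $\|Z\|_2\le Cn^{-1/2}$. Taking a box containing $S$ shows that $\widehat a\asymp1$ outside an event of probability at most $C/n$.

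Off that event, $\widehat f-f$ is $C$-Lipschitz and depends on at most two linear forms. Around any point of $A_0$, average it over a box of half-width $h=n^{-1/6}$ along the span of these forms and $h_0$ in the other directions. This gives $\sup_{A_0}|\widehat f-f|\le C(h+Z/h^2)$. Hence the bounded variable $\vartheta=\sup_{A_0}|\sigma/\widehat\sigma-1|$ satisfies $\|\vartheta\|_2\le Cn^{-1/6}$.

For the exponential link, $\log(\widehat f/f)$ is affine. Averaging over the corner given by (7) yields $\sup_{A_0}|\widehat f-f|\le CZ$, so that $\|\vartheta\|_2\le Cn^{-1/2}$. In either case $\|\vartheta\|_2\le Ck^{-1/2}$.

If $w$ attains the maximum in the representation of the coherent map $T_{A_0}$ at $y$, then $\langle w,y\rangle\ge\langle\lambda,y\rangle$. Thus $\langle w,|y|\rangle\le2T_{A_0}(y_+)+\langle\lambda,|y|\rangle$. Applying this at $y=\varepsilon$ and at $y=\sigma\varepsilon/\widehat\sigma$ gives

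$$|T_{A_0}(\sigma\varepsilon/\widehat\sigma)-T_{A_0}(\varepsilon)|\le C\vartheta\{T_{A_0}(\varepsilon_+)+\langle\lambda,|\varepsilon|\rangle\}.$$

By (8) with $\ell=1$ and Lemma A.2, the term in braces has $L^2$ norm at most $C\xi$. Lemmas A.2 and A.4 give $\|T_{A_0}(\varepsilon)-\xi\|_2\le C\xi k^{-1/2}$, and $\widehat m$ contributes at most $Cn^{-1/2}$. The Cauchy–Schwarz inequality completes the proof. □

**Proof of Corollary 4.2.** If $T^\flat$ equals $-\infty$ at one point, it does so everywhere, and the claim is immediate. Otherwise $T^\flat$ is a sublinear estimator with $T^\flat\le T$. The triangle inequality bounds $\mathcal E_1(T^\flat,\Sigma)$ by the left side of the claim. □
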